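\documentclass{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\MCerr}{\operatorname{MCerr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}

\title{Optimal Rates for Instance-Adaptive Online Multicalibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
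\maketitle

\begin{abstract}
We determine the minimax rate of online multicalibration when the outcome means are close to a simple score. Suppose the score changes at most $J-1$ times, uses $K$ values overall, has thresholds that the groups represent at cost $B$, and leaves total residual $R$. The best previous guarantee, due to Huang, Morgenstern, Roth, and Zhang, is $\widetilde O(\min\{T^{2/3},\sqrt{JBKT}+(TJBKR)^{1/3}\})$. We show that the optimal rate is
\[
\widetilde\Theta\Bigl(\min\bigl\{T^{2/3},\ J^{1/6}B^{1/3}\sqrt{KT}+(TKR)^{1/3}\bigr\}\Bigr),
\]
and we also identify the optimal dependence on the number of groups. One algorithm attains this rate without knowing $J$, $K$, $B$, or $R$. Its polynomial-time version loses a factor of at most $B^{1/3}$, in the residual term only, and loses nothing when the representing functions are bounded. On every instance, the guarantee of the polynomial-time version is at least as strong as the previous one, up to a constant.
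\end{abstract}

\section{Introduction}\label{sec:intro}

A forecaster is calibrated if outcomes average to $v$ over the rounds on which it announces $v$ \citep{dawid1982}. It is multicalibrated if this remains true inside each group of a given family \citep{hebert2018}. Randomized forecasters can approach both properties on arbitrary sequences \citep{foster1998,gupta2022}. For polynomially many groups, the optimal worst-case multicalibration error after $T$ rounds is $\widetilde\Theta(T^{2/3})$ \citep{noarov2025,collina2026}.

\citet{huang2026a} showed that an algorithm can keep this worst-case rate and do better on structured sequences. Their benchmark cuts time into blocks and approximates the outcome means on each block by a score $f$ with few values. Each comparison $f(x)\ge r$ must be expressible, with constant margin, as a linear combination of groups. With $J$ blocks, $K$ values, coefficients of $\ell_1$ norm $B$, and total approximation error $R$, their theorem gives
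\begin{equation}\label{eq:old-intro}
\widetilde O\Bigl(\min\bigl\{T^{2/3},\ \sqrt{JBKT}+(TJBKR)^{1/3}\bigr\}\Bigr).
\end{equation}
They prove a matching lower bound with $J=1$, $R=0$, and logarithmic $B$. That settles the exponent of $K$, but leaves open whether $J$ and $B$ should enter in the same way. The parameters have different meanings. A new score value gives the forecaster one more prediction to calibrate. A switch, or a costly threshold, only makes it harder to tell which of the existing values applies. This suggests the following question.
\begin{quote}
\emph{How much multicalibration error is forced by switches, by costly thresholds, and by approximation error, and can one algorithm adapt optimally to all of them?}
\end{quote}

We answer this question up to powers of $\log T$. Let $K$ count the values used across all blocks, and let $L\asymp\log(T|\cG|)$ be at most $T$, where $\cG$ is the group family. For $K\ge2$ and $B\ge6$, the minimax error is
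\begin{equation}\label{eq:new-intro}
\sqrt{TL}+\min\Bigl\{T^{2/3},\ (JB^2L)^{1/6}\sqrt{KT}+(TKR)^{1/3}\Bigr\}.
\end{equation}
The exponent of $B$ falls from $1/2$ to $1/3$, the exponent of $J$ falls from $1/2$ to $1/6$, and both parameters leave the residual term. The improvement is already visible without groups. If the mean switches $T^{1/3}$ times between two unknown values, then \eqref{eq:old-intro} is $\widetilde O(T^{2/3})$, whereas our bound is $\widetilde O(T^{5/9})$.

These rates follow from a general theorem that strengthens both forms of the main theorem of \citet{huang2026a}. Our algorithm has one parameter $k$, which governs its running time. With $k=1$ it runs in polynomial time and achieves \eqref{eq:new-intro} with $R$ replaced by $HR$, where $H\le B$ bounds the magnitude of the representing functions. It is therefore optimal when $R=0$ or $H=O(1)$. With $k=T$ it achieves \eqref{eq:new-intro} in all cases, but takes exponential time. We do not know whether the factor $H$ can be removed in polynomial time.

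The algorithm first makes a fine-grained latent forecast, and then rounds it with an adaptive dyadic tree. The latent forecasts are unbiased on every \emph{range} of values, including ranges that span many bins. This limits the total number of forecasts that land far from the score values, whereas earlier work limited that number separately for each bin. For the lower bound, we hide about $JKB^2L$ bits in a score, each slightly too weak to be learned. The posterior means then fill $K/2$ short intervals, and the forecaster must calibrate throughout these intervals although the true means take only $K$ values.

\subsection{Related Work}

The closest work is \citet{huang2026a}. We take from it the notion of a threshold-representable score, the adaptively refined dyadic tree, and the plan of counting splits near to and far from the score values. \citet{liu2026} obtain the marginal rates $\widetilde O(\sqrt{JT})$ and $\widetilde O(\sqrt T+(TR)^{1/3})$, where $R$ is the deviation from a constant, and also treat other calibration metrics. \citet{huang2026b} adapt to the affine dimension of multiclass means. For scalar outcomes, this measure separates nearly constant means from all others. The benefit of recurring regimes is classical in prediction with expert advice \citep{bousquet2002}.

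Without groups, the worst-case exponent is below $2/3$ \citep{dagan2025}. \citet{noarov2026cal} characterizes it and places it between $0.58008$ and $0.60791$. The exponent $5/9$ in our example is below this range. We do not improve worst-case marginal calibration, and our lower bounds use groups.

The algorithm is assembled from known tools. Forecasting so that a mixture of betting strategies cannot gain wealth is defensive forecasting \citep{vovk2005}. We use the multiplicative update of \citet{cesa2007} and randomize between adjacent grid points, as in \citet{foster2021} and \citet{gupta2022}. \citet{hu2025} round a fine internal forecast to a fixed partition. Tests on ranges of predictions underlie step calibration \citep{qiao2025}. Weights on sign patterns, and their factorization across prediction values, appear in \citet{noarovroth2026} and \citet{lu2026}. That technique is what makes $\sqrt{TL}$ an additive term, and we do not claim the worst-case bound $T^{2/3}+\sqrt{TL}$ as new. Replacing a large-margin combination by random small votes follows \citet{schapire1998}. The resulting tradeoff between time and accuracy resembles that of \citet{birnbaum2012} for halfspaces.

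Our lower bound follows the outline of \citet{collina2026}, in which Walsh groups force predictions to be nearly truthful and truthful predictions accumulate noise. We apply this outline to the posterior mean of a hidden score in place of the true mean.

\section{Online Multicalibration and Latent Forecasts}\label{sec:setup}

\subsection{Protocol and Error Measure}

Fix $T\ge2$ and a finite family $\cG$ of groups $g:\mathcal X\to\{0,1\}$. Put $\bar\cG=\cG\cup\{\one\}$ and $L=\log(eT|\bar\cG|)$. In round $t$, Nature presents a context $x_t$ and the learner announces a finitely supported distribution $\pi_t$ on $[0,1]$. The learner privately draws $p_t\sim\pi_t$, and Nature produces $y_t\in[0,1]$ without seeing this draw.

Let $\cH_{t-1}$ be generated by the earlier rounds, including the learner's earlier internal draws, together with $x_t$ and $\pi_t$. Given $\cH_{t-1}$, the learner's round-$t$ randomness is independent of $y_t$. The \emph{predictable mean} is $\mu_t=\E[y_t\mid\cH_{t-1}]$. If Nature sees only the public transcript, including the internal draws does not change $\mu_t$.

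\begin{definition}[Multicalibration error]
The error of a transcript is
\[
\MCerr_\cG(T)=\max_{g\in\cG}\sum_{v\in\{p_1,\dots,p_T\}}\Bigl|\sum_{t:p_t=v}g(x_t)(y_t-v)\Bigr|.
\]
\end{definition}

Marginal calibration is the case $\cG=\{\one\}$. The error is at most $T$, and all our upper bounds contain the term $\sqrt{TL}$, so we assume $L\le T$ when stating and proving them. A \emph{block} is a nonempty set of consecutive rounds. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\subsection{Adaptive rounding}

Let $\cD_d$ be the partition of $[0,1]$ into $2^d$ dyadic bins of width $w_d=2^{-d}$. Bins are half-open, except that the last one contains $1$. Write $r_I$ for the midpoint of $I$, and note that distinct bins have distinct midpoints. Let $d_*\ge0$ be the integer with
\[
\sqrt{L/T}\le w_{d_*}<2\sqrt{L/T}.
\]

The learner keeps a partition of $[0,1]$ into \emph{active} bins, initially $\{[0,1]\}$. Let $I_t(z)$ be the bin that is active in round $t$ and contains $z$. In each round the learner draws a \emph{latent forecast} $z_t$ from the grid $Z=\{0,1/T,\dots,1\}$. It then \emph{plays} the bin $I_t=I_t(z_t)$ by predicting $p_t=r_{I_t}$. A bin of depth $d<d_*$ \emph{splits} once it has been played $1/w_d^2$ times, and its two children replace it with counts of zero. Let $s_d$ be the number of depth-$d$ bins that split during the run.

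\subsection{The full algorithm}

Let $\cU_1=\{\pm(2g-1):g\in\bar\cG\}$. For odd $j$, let $\cU_j$ consist of the pointwise majorities of $j$-tuples from $\cU_1$, with repetition allowed. This family is closed under negation and has at most $(2|\bar\cG|)^j$ members. The algorithm takes a maximum vote size $k\in[T]$.

\paragraph{Tests.}
A test $e$ has a prior weight $q_e$, a rate $\eta_e\le1/2$, and an $\cH_{t-1}$-measurable function $\phi_{e,t}:Z\to\{-1,0,1\}$ for each round. We use two kinds of tests, each of total prior weight $1/2$.
\begin{itemize}
\item A \emph{range test} is given by an odd $j\le k$, a vote $u\in\cU_j$, a block $S$, a set $U$ of consecutive points of $Z$, and a rate in $\{2^{-i}:1\le i\le\lceil\log_2T\rceil\}$. Its function is
\[
\phi_{e,t}(z)=u(x_t)\,\one[t\in S]\,\one[z\in U].
\]
The prior is uniform over $j$, and uniform over the remaining choices given $j$.
\item A \emph{sign test} is given by a depth $d\le d_*$, a group $g\in\bar\cG$, and a pattern $\sigma\in\{\pm1\}^{\cD_d}$, extended by zero to bins of other depths. Its rate is $w_d/2$ and its function is
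\[
\phi_{e,t}(z)=g(x_t)\,\sigma(I_t(z)).
\]
The prior is uniform over $(d,g)$, and uniform over $\sigma$ given $(d,g)$.
\end{itemize}
Define the wealth of a test, the total wealth, and the aggregate bet by
\[
W_{t,e}=\prod_{s\le t}\bigl(1+\eta_e\phi_{e,s}(z_s)(y_s-z_s)\bigr),\qquad
W_t=\sum_eq_eW_{t,e},\qquad
a_t(z)=\sum_e\frac{q_eW_{t-1,e}}{W_{t-1}}\eta_e\phi_{e,t}(z).
\]
Then $W_0=1$ and $W_t=W_{t-1}(1+a_t(z_t)(y_t-z_t))$. The next lemma lets the learner keep the expected wealth bounded.

\begin{lemma}[Two-point feasibility]\label{lem:feas}
For every $a:Z\to[-1,1]$ there is a distribution $\zeta$ on at most two points of $Z$ such that $\E_{z\sim\zeta}[a(z)(y-z)]\le1/T$ for all $y\in[0,1]$.
\end{lemma}

\begin{algorithm}[H]
\SetAlgoNoLine
\KwIn{horizon $T$, groups $\cG$, vote size $k\in[T]$}
\For{$t=1,\dots,T$}{
Receive $x_t$ and compute $a_t$\;
Obtain $\zeta_t$ from Lemma~\ref{lem:feas}, and announce the law $\pi_t$ of $r_{I_t(z)}$ for $z\sim\zeta_t$\;
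Draw $z_t\sim\zeta_t$ and predict $p_t=r_{I_t(z_t)}$\;
Receive $y_t$ and update the wealths\;
Split the played bin if it has depth $d<d_*$ and has now been played $1/w_d^2$ times\;
}
\caption{Latent forecasting with adaptive rounding}\label{alg:main}
\end{algorithm}

Appendix~\ref{app:alg} proves Lemma~\ref{lem:feas} and implements the algorithm with $(2|\bar\cG|)^k\operatorname{poly}(T)$ arithmetic operations.

\section{Why the Rates Improve: Recurring Means}\label{sec:intuition}

This section is informal. Consider marginal calibration when the mean is constant on each of $J$ blocks and takes $K$ values overall.

\paragraph{Step 1: Splits determine the error.}
A bin of width $w$ is played at most $1/w^2$ times before it splits. Its rounding error and its noise are therefore both of order $1/w$. If at most $M$ bins split at each depth, then width $w$ contributes about $\min\{Tw,M/w\}$, and these terms sum to $O(\sqrt{TM})$.

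\paragraph{Step 2: Distant bins share one allowance.}
Suppose $N$ latent forecasts in a block exceed the mean by more than $\rho$. They lie in one range and have total bias at least $N\rho$. The test for this range permits bias of order $\sqrt{NL}$, so $N\lesssim L/\rho^2$. Testing individual bins would grant this allowance to each bin separately.

\paragraph{Step 3: Nearby bins are counted once.}
About $K\rho/w$ bins of width $w$ are within $\rho$ of a mean value, however often those values recur. The other bins receive $O(JL/\rho^2)$ plays in total, which is enough for $O(JLw^2/\rho^2)$ splits. Optimizing $\rho$ gives $M\approx(K^2JL)^{1/3}$, and hence error $K^{1/3}(JL)^{1/6}\sqrt T$.

\paragraph{Adding contexts.}
If thresholds have cost $B$, the allowance in Step 2 becomes $B^2L/\rho^2$ for each score value, so $B^2$ acts like a number of switches. Here it matters that we test the forecasts before rounding. A representation of cost $B$ would amplify a rounding error of $w$ to $Bw$, leaving about $B$ bins uncontrolled around each value.

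\section{Pooled Complexity Measures}\label{sec:complexity}

We use the representability condition of \citet{huang2026a}, and additionally record the magnitude of the representing functions.

\begin{definition}[Representable score]\label{def:rep}
Let $H\le B$. A score $f:\mathcal X\to[0,1]$ is \emph{$(K,B)$-representable with height $H$} on a block $S$ if it takes at most $K$ values on $\{x_t:t\in S\}$ and the following holds. For each $r\in[0,1]$ there is $h_r=\sum_{g\in\bar\cG}\alpha_{r,g}g$ with $\sum_g|\alpha_{r,g}|\le B$ such that, for all $t\in S$,
\[
h_r(x_t)\in[\tfrac34,H]\ \text{ if }f(x_t)\ge r,\qquad
h_r(x_t)\in[-H,-\tfrac34]\ \text{ if }f(x_t)<r.
\]
\end{definition}

Since $|h_r|\le B$ always holds, the choice $H=B$ recovers the original condition. Necessarily $B\ge3/4$. A constant score has $K=B=H=1$.

To benefit from recurring values, we collect blocks into pools.

\begin{definition}[Comparator]\label{def:comp}
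A \emph{comparator} consists of a partition of $[T]$ into blocks $S$, a score $f_S$ that is $(K_S,B_S)$-representable with height $H_S$ on each block, and an arbitrary partition of the set of blocks into \emph{pools} $Q$. For a block, put
\[
\cC_S=\{f_S(x_t):t\in S\},\qquad
\varepsilon_t=|\mu_t-f_S(x_t)|\quad(t\in S),\qquad
\kappa_S=\min\bigl\{H_S,\max\{1,B_S/\sqrt k\}\bigr\}.
\]
For a pool, put
\[
K_Q=\Bigl|\bigcup_{S\in Q}\cC_S\Bigr|,\qquad
D_Q=\sum_{S\in Q}K_SB_S^2,\qquad
R_Q=\sum_{S\in Q}\kappa_S\sum_{t\in S}\varepsilon_t.
\]
The \emph{pooled costs} of the comparator are
\[
\mathsf M^\circ=\sum_Q(K_Q^2D_Q)^{1/3},\qquad
\mathsf A^\circ=\sum_Q\sqrt{K_QR_Q}.
\]
\end{definition}

A finer measure allows a different comparator at each depth and ignores small approximation errors.

\begin{definition}[Depth-wise pooled cost]\label{def:phi}
With the outer infimum taken over all comparators, let
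\[
\Phi_d=\inf\sum_Q\ \inf_{\lambda\ge1}\Bigl[K_Q\lambda+\frac{LD_Q}{\lambda^2}
+\frac{w_d}{\lambda}\sum_{S\in Q}\sum_{t\in S}(\kappa_S\varepsilon_t-\lambda w_d)_+\Bigr].
\]
\end{definition}

Finally, we name the classes for which we determine the minimax rate.

\begin{definition}[Instance class]\label{def:class}
A strategy of Nature belongs to $\cI(K,B,J,R)$ if, almost surely, there is a comparator with at most $J$ blocks such that $|\bigcup_S\cC_S|\le K$, every $B_S\le B$, and $\sum_t\varepsilon_t\le R$. It has \emph{height $H$} if the comparator can also be chosen with every $H_S\le H$.
\end{definition}

\section{Main Theorem and Its Corollaries}\label{sec:results}

The theorem has a depth-wise form and a simpler pooled form. Table~\ref{tab:rates} lists its main consequences.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Setting}&\textbf{\citet{huang2026a}}&\textbf{This paper}&\textbf{Time}\\
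\midrule
Exact score&$\sqrt{BKT}$&$B^{1/3}\sqrt{KT}$&polynomial\\
$J$ constant segments, $K$ values&$\sqrt{JT}$&$K^{1/3}J^{1/6}\sqrt T$&polynomial\\
$\cI(K,B,J,R)$, height $H$&$\sqrt{JBKT}+(TJBKR)^{1/3}$&$J^{1/6}B^{1/3}\sqrt{KT}+(THKR)^{1/3}$&polynomial\\
$\cI(K,B,J,R)$&$\sqrt{JBKT}+(TJBKR)^{1/3}$&$J^{1/6}B^{1/3}\sqrt{KT}+(TKR)^{1/3}$&exponential\\
\bottomrule
\end{tabular}
\caption{Error bounds for polynomially many groups, omitting logarithms and the cap $T^{2/3}$. Theorem~\ref{thm:lower} matches rows one, two, and four, and matches row three when $H=O(1)$.}
\label{tab:rates}
\end{table}

\begin{theorem}[Pooled instance-adaptive multicalibration]\label{thm:main}
For every $k\in[T]$ and every strategy of Nature, Algorithm~\ref{alg:main} satisfies, with probability at least $1-1/T$,
\begin{equation}\label{eq:depth}
\MCerr_\cG(T)\le C\Bigl(\sqrt{TL}+\sum_{d<d_*}\frac1{w_d}\min\{2^d,\ Tw_d^2,\ \Phi_d\}\Bigr).
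\end{equation}
On the same event, simultaneously for all comparators,
\begin{equation}\label{eq:pooled}
\MCerr_\cG(T)\le C\Bigl(\sqrt{TL}+\min\bigl\{T^{2/3},\ L^{1/6}\sqrt{T\mathsf M^\circ}+T^{1/3}(\mathsf A^\circ)^{2/3}\bigr\}\Bigr).
\end{equation}
\end{theorem}

For comparison, we recall the two bounds in Theorem~1 of \citet{huang2026a}. Let $R_{S,d}=\sum_{t\in S}(\varepsilon_t-w_d)_+$ and
\[
\Psi_d=\inf\sum_S\Bigl[B_SK_S+\sqrt{B_SK_SR_{S,d}w_d/L}\Bigr],
\]
where the infimum is over blocks and scores. Put $\Theta_0=1$ and $\Theta_d=\min\{2^d,Tw_d^2/L,\Psi_{d-1}\}$ for $d\ge1$. Up to constants, their bounds are the minimum of $T^{2/3}L^{1/3}$ with, respectively,
\begin{equation}\label{eq:old}
\sum_{d=0}^{\lfloor\frac12\log_2T\rfloor+1}\min\Bigl\{\sqrt{TL\Theta_d},\frac{L\Theta_d}{w_d}\Bigr\}
\qquad\text{and}\qquad
\sqrt{TL\mathsf M}+(TL)^{1/3}\mathsf A^{2/3}.
\end{equation}
Here $\mathsf M=1+\sum_SB_SK_S$ and $\mathsf A=\sum_S(B_SK_S\sum_{t\in S}\varepsilon_t)^{1/2}$.

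\begin{proposition}[Comparison with the earlier bounds]\label{prop:dom}
For every $k$ and every transcript, the right side of \eqref{eq:depth} is at most a constant times the first of these bounds. When each block forms its own pool, the right side of \eqref{eq:pooled} is at most a constant times the second.
\end{proposition}

The proof is in Appendix~\ref{app:dom}. Putting all blocks in one pool gives the rate announced in the introduction.

\begin{corollary}[Switching scores]\label{cor:class}
On $\cI(K,B,J,R)$ with height $H$, with probability at least $1-1/T$,
\[
\MCerr_\cG(T)\le C\Bigl(\sqrt{TL}+\min\bigl\{T^{2/3},\ (JB^2L)^{1/6}\sqrt{KT}+(\kappa TKR)^{1/3}\bigr\}\Bigr),
\]
where $\kappa=\min\{H,\max\{1,B/\sqrt k\}\}$. For $k=T$, the bound holds with $1$ in place of $\kappa$.
\end{corollary}

The next statement needs no assumption on the groups, so it covers marginal calibration.

\begin{corollary}[Recurring means]\label{cor:recur}
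Suppose $(\mu_t)$ is within $\ell_1$ distance $R$ of a sequence that is constant on each of $J$ blocks and takes $K$ distinct values. With $k=1$ and probability at least $1-1/T$,
\[
\MCerr_\cG(T)\le C\Bigl(\sqrt{TL}+\min\bigl\{T^{2/3},\ K^{1/3}(JL)^{1/6}\sqrt T+(TKR)^{1/3}\bigr\}\Bigr).
\]
\end{corollary}

Both corollaries also hold in expectation, because the failure event contributes at most $1$.

\section{Proof of the Main Theorem}\label{sec:proof}

\paragraph{Proof overview.}
We first show that the total wealth stays small. The range tests then bound the bias of the latent forecasts, and the sign tests bound the error in terms of the split counts $s_d$. Next we convert threshold representations into combinations of votes and use them to count forecasts far from the score values. This gives $s_d\le C\Phi_d$, and a geometric summation completes the proof.

We need only one probabilistic estimate. Define $W'_{t,e}$ and $W'_t$ in the same way as $W_{t,e}$ and $W_t$, with $y_s-\mu_s$ in place of $y_s-z_s$. Since $z_t$ and $y_t$ are independent given $\cH_{t-1}$, we have $\E W'_T=1$. For the same reason, Lemma~\ref{lem:feas} gives $\E[W_t\mid\cH_{t-1}]\le(1+1/T)W_{t-1}$, so $\E W_T\le3$. By Markov's inequality, the event
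\[
\cE=\{W_T+W'_T\le4T\}
\]
has probability at least $1-1/T$. The rest of the argument is deterministic on $\cE$. In particular, comparators may be chosen after the run.

\subsection{From Bounded Wealth to Bias and Calibration}

\begin{lemma}[Bias on a range]\label{lem:range}
On $\cE$, let $j\le k$ be odd, $u\in\cU_j$, $S$ a block, and $U\subseteq[0,1]$ an interval. If $N=|\{t\in S:z_t\in U\}|$, then
\[
\sum_{t\in S:\,z_t\in U}u(x_t)(\mu_t-z_t)\le C\sqrt{NjL}.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Use the range test whose rate is near $\sqrt{jL/N}$, once in $W_T$ and once in $W'_T$. The full proof is in Appendix~\ref{app:range}.
\end{proof}

\begin{lemma}[Error from split counts]\label{lem:account}
On $\cE$, $\ \MCerr_\cG(T)\le C\bigl(\sqrt{TL}+\sum_{d<d_*}s_d/w_d\bigr)$.
\end{lemma}
\begin{proof}[Proof Sketch]
The wealth of a sign test depends only on its signs at bins that were played. Selecting the best pattern therefore costs one bit per played bin. The full proof is in Appendix~\ref{app:account}.
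\end{proof}

\subsection{Controlling Splits Across a Pool}

\begin{lemma}[Witnesses from votes]\label{lem:witness}
Let $f$ be $(K,B)$-representable with height $H$ on $S$, and let $\kappa=\min\{H,\max\{1,B/\sqrt k\}\}$. There are an odd $j\le k$ and a positive $\beta\le4B/\sqrt j$ with the following property. For each $r\in[0,1]$, some $\tilde h_r\in\beta\conv(\cU_j)$ satisfies, for all $t\in S$,
\[
\tilde h_r(x_t)\in[1,7\kappa]\ \text{ if }f(x_t)\ge r,\qquad
\tilde h_r(x_t)\in[-7\kappa,-1]\ \text{ if }f(x_t)<r.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
Write $h_r/B$ as the mean of a random member of $\cU_1$. A majority of $j\le B^2$ independent copies increases the margin by a factor of order $\sqrt j$. The full proof is in Appendix~\ref{app:witness}.
\end{proof}

\begin{lemma}[Few forecasts are far from the score values]\label{lem:far}
On $\cE$, for every block $S$ of a comparator and every $\rho>0$,
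\[
\bigl|\{t\in S:\dist(z_t,\cC_S)>14\rho\}\bigr|
\le C\Bigl(\frac{K_SB_S^2L}{\rho^2}+\frac1\rho\sum_{t\in S}(\kappa_S\varepsilon_t-\rho)_+\Bigr).
\]
\end{lemma}
\begin{proof}[Proof Sketch]
The points at distance between $\delta$ and $2\delta$ from $\cC_S$ form at most $2K_S$ ranges, and one witness serves an entire range. Apply Lemma~\ref{lem:range} to each range and sum over dyadic $\delta$. The full proof is in Appendix~\ref{app:far}.
\end{proof}

\begin{lemma}[Split count]\label{lem:split}
On $\cE$, $\ s_d\le\min\{2^d,\ Tw_d^2,\ C\Phi_d\}$ for every $d<d_*$.
\end{lemma}
\begin{proof}
Write $w=w_d$. There are $2^d$ bins at depth $d$, and each split uses $1/w^2$ rounds. This gives the first two bounds.

Fix a comparator and numbers $\lambda_Q\ge1$. Call a depth-$d$ bin \emph{near} if, for some pool $Q$, it contains a point within $14\lambda_Qw$ of $\bigcup_{S\in Q}\cC_S$. There are at most $\sum_QK_Q(28\lambda_Q+2)$ near bins. If any other depth-$d$ bin is played at a time $t\in S\in Q$, then $\dist(z_t,\cC_S)>14\lambda_Qw$. Lemma~\ref{lem:far} with $\rho=\lambda_Qw$ bounds the number of these rounds. Hence
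\[
s_d\le30\sum_QK_Q\lambda_Q
+Cw^2\sum_Q\Bigl(\frac{LD_Q}{\lambda_Q^2w^2}
+\frac1{\lambda_Qw}\sum_{S\in Q}\sum_{t\in S}(\kappa_S\varepsilon_t-\lambda_Qw)_+\Bigr).
\]
Taking the infima in Definition~\ref{def:phi} proves the third bound.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:account} and~\ref{lem:split} give \eqref{eq:depth}. For \eqref{eq:pooled}, fix a comparator and use
\[
\lambda=1+(LD_Q/K_Q)^{1/3}+\sqrt{R_Qw_d/K_Q}
\]
for pool $Q$ in Definition~\ref{def:phi}. The bracket there is at most $K_Q+2(LK_Q^2D_Q)^{1/3}+2\sqrt{K_QR_Qw_d}$. Since $B_S\ge3/4$, we have $K_Q\le\sum_{S\in Q}K_S\le2D_Q$, and so $K_Q\le(2K_Q^2D_Q)^{1/3}$. Therefore
\[
\Phi_d\le C\bigl(L^{1/3}\mathsf M^\circ+\mathsf A^\circ\sqrt{w_d}\bigr).
\]
For $X\ge0$ and $\alpha\in\{1/2,1,2\}$,
\begin{equation}\label{eq:geom}
\sum_{d\ge0}\min\{Tw_d,\ Xw_d^{-\alpha}\}\le C\,T^{\alpha/(1+\alpha)}X^{1/(1+\alpha)},
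\end{equation}
because the summands decay geometrically on both sides of $w=(X/T)^{1/(1+\alpha)}$. The choice $(\alpha,X)=(2,1)$ bounds the sum in \eqref{eq:depth} by $CT^{2/3}$. That sum is also at most
\[
C\sum_d\min\{Tw_d,\ L^{1/3}\mathsf M^\circ w_d^{-1}\}+C\sum_d\min\{Tw_d,\ \mathsf A^\circ w_d^{-1/2}\}.
\]
Applying \eqref{eq:geom} with $\alpha=1$ and $\alpha=1/2$ proves \eqref{eq:pooled}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
With a single pool, $K_Q\le K$, $D_Q\le JKB^2$, and $R_Q\le\kappa R$. Thus $\mathsf M^\circ\le K(JB^2)^{1/3}$ and $\mathsf A^\circ\le\sqrt{\kappa KR}$, and \eqref{eq:pooled} applies. Now let $k=T$. If $B\le\sqrt T$, then $\kappa\le1$. If $B>\sqrt T$, then $(JB^2L)^{1/6}\sqrt{KT}\ge T^{2/3}$, so the minimum does not depend on $\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recur}]
Use constant scores and a single pool. Then $K_Q=K$, $D_Q=J$, and $R_Q\le R$.
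\end{proof}

\section{Tightness in All Parameters}\label{sec:lower}

We now show that each term of \eqref{eq:new-intro} is necessary. One family of instances accounts for both terms that depend on the score.

\subsection{The Hidden-Score Instance}

Fix positive integers $K',J',b,\ell'$ with $N:=K'J'b\ell'\le T$. Let $n=\lceil T/N\rceil\le2T/N$, and fix a gap $\Delta$ with
\begin{equation}\label{eq:gap}
0<\Delta\le\tfrac1{10}\min\{1/\sqrt n,\ 1/K'\}.
\end{equation}
For $a\in[K']$, put $v_a=\frac14+\frac{a-1}{2K'}$. The \emph{bands} $[v_a,v_a+\Delta]$ are disjoint subsets of $[1/4,3/4]$.

\paragraph{Outcomes.}
A \emph{cell} is a tuple $\xi=(j,a,i,i')\in[J']\times[K']\times[b]\times[\ell']$. The cells are visited in lexicographic order, each for $\lfloor T/N\rfloor$ or $\lceil T/N\rceil$ consecutive rounds according to a fixed schedule. Independently for each cell, draw $\omega_\xi$ uniformly from $[0,1]$ and then draw $\theta_\xi\sim\operatorname{Ber}(\omega_\xi)$. Given these variables, all outcomes are independent, and those in cell $\xi$ have law $\operatorname{Ber}(v_a+\Delta\theta_\xi)$.

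\paragraph{Contexts.}
For a round $t$ in cell $\xi$, let $\Lambda_t$ be the likelihood ratio of $\theta_\xi=1$ to $\theta_\xi=0$, computed from the earlier outcomes in that cell. The posterior mean of $y_t$, given $\omega$ and the earlier outcomes, is
\[
\nu_t=v_a+\Delta\,\frac{\omega_\xi\Lambda_t}{\omega_\xi\Lambda_t+1-\omega_\xi}.
\]
Let $m=\lceil\log_2T\rceil$. The context is $x_t=(a,i,i',u_t)$, where $u_t=\lfloor2^m\nu_t\rfloor\in\{0,\dots,2^m-1\}$.

Each fixed $(\omega,\theta)$ defines a strategy of Nature whose predictable mean is $\mu_t=v_a+\Delta\theta_\xi$. Its contexts depend on earlier outcomes, as the protocol allows. It never reacts to the learner.

\paragraph{Groups.}
Let $\mathcal W$ be a list of at most $(2b)^4$ functions $[b]\to\{\pm1\}$ whose uniformly random member has four-wise independent uniform values. For example, take the polynomials of degree at most three over a binary field of size between $b$ and $2b$, and read one bit of their values at $b$ distinct points. For $P\subseteq[m]$, let $\chi_P(u)=(-1)^{\sum_{l\in P}u^{(l)}}$ be a Walsh character, where $u^{(1)},\dots,u^{(m)}$ are the bits of $u$, most significant first. The family $\cG$ consists of
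\[
\one[a>a_0],\qquad\one[a<a_0],\qquad
\one[a=a_0,\ \psi(i)\sigma(i')=1],\qquad
\one[\chi_P(u)=1],\qquad\one[\chi_P(u)=-1],
\]
for $0\le a_0\le K'$, $\psi\in\mathcal W$, $\sigma\in\{\pm1\}^{\ell'}$, and $P\subseteq[m]$. It contains $\one$, does not depend on $(\omega,\theta)$, and satisfies $\log|\cG|\le\ell'+C\log T$.

\subsection{Complexity and Difficulty of the Instance}

\begin{lemma}[The hidden score is simple]\label{lem:simple}
For every $(\omega,\theta)$, the instance belongs to both $\cI(2K',\,2+2\sqrt{3b},\,J',\,0)$ and $\cI(K',3,1,T\Delta)$, in each case with height $1$.
\end{lemma}

\begin{lemma}[The posterior mean is hard to calibrate]\label{lem:hard}
For every learner, with the expectation also taken over $(\omega,\theta)$,
\[
\E\,\MCerr_\cG(T)\ge\frac{c\,T^{2/3}(K'\Delta)^{1/3}-2}{2m+3}.
\]
\end{lemma}

\subsection{The Minimax Lower Bound}

\begin{theorem}[Matching lower bound]\label{thm:lower}
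Let $T$ exceed a universal constant. Let $K\ge2$, $J\ge1$, and $\ell\in[T]$ be integers, and let $B\ge6$ and $R\ge0$.
\begin{enumerate}
\item[(i)] There is a binary group family with $\log|\cG|\le\ell+C\log T$ such that every learner, on some instance in $\cI(K,B,J,R)$ with height $1$, has
\[
\E\,\MCerr_\cG(T)\ge\frac c{\log T}\Bigl(\sqrt{T\ell}+\min\bigl\{T^{2/3},\ (JB^2\ell)^{1/6}\sqrt{KT}+(TKR)^{1/3}\bigr\}\Bigr).
\]
\item[(ii)] If $J\ge K$, there is a family of $\operatorname{poly}(T)$ binary groups such that every learner, on some instance whose means have at most $J$ constant segments and at most $K$ values, has
\[
\E\,\MCerr_\cG(T)\ge\frac c{\log T}\min\bigl\{T^{2/3},\ K^{1/3}J^{1/6}\sqrt T\bigr\}.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} proves the two lemmas and the theorem. In part (i) we have $L\le C\ell\log T$. Thus Corollary~\ref{cor:class} with $k=T$ is optimal up to a power of $\log T$, even for superpolynomially many groups. The hard instances have height $1$, so the polynomial-time algorithm is optimal among all learners on the classes of bounded height.

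\begin{thebibliography}{99}\small

\bibitem[Birnbaum and Shalev-Shwartz(2012)]{birnbaum2012}
A.~Birnbaum and S.~Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. In \emph{NIPS}, 2012.

\bibitem[Bousquet and Warmuth(2002)]{bousquet2002}
O.~Bousquet and M.~K. Warmuth. Tracking a small set of experts by mixing past posteriors. \emph{JMLR}, 3, 2002.

\bibitem[Burkholder(1973)]{burkholder1973}
D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability}, 1, 1973.

\bibitem[Cesa-Bianchi et~al.(2007)]{cesa2007}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 66, 2007.

\bibitem[Collina et~al.(2026)]{collina2026}
N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.

\bibitem[Dagan et~al.(2025)]{dagan2025}
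Y.~Dagan, C.~Daskalakis, M.~Fishelson, N.~Golowich, R.~Kleinberg, and P.~Okoroafor. Breaking the $T^{2/3}$ barrier for sequential calibration. In \emph{STOC}, 2025.

\bibitem[Dawid(1982)]{dawid1982}
A.~P. Dawid. The well-calibrated Bayesian. \emph{JASA}, 77, 1982.

\bibitem[Foster and Hart(2021)]{foster2021}
D.~P. Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129, 2021.

\bibitem[Foster and Vohra(1998)]{foster1998}
D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85, 1998.

\bibitem[Gupta et~al.(2022)]{gupta2022}
V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.

\bibitem[H\'ebert-Johnson et~al.(2018)]{hebert2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

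\bibitem[Hu et~al.(2025)]{hu2025}
L.~Hu, H.~Luo, S.~Senapati, and V.~Sharan. Efficient swap multicalibration of elicitable properties. Preprint, 2025.

\bibitem[Huang et~al.(2026a)]{huang2026a}
Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

\bibitem[Huang et~al.(2026b)]{huang2026b}
Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026.

\bibitem[Liu et~al.(2026)]{liu2026}
J.~Liu, H.~Luo, and L.~J. Ratliff. Adaptive calibration in non-stationary environments. arXiv:2605.11490, 2026.

\bibitem[Lu et~al.(2026)]{lu2026}
J.~Lu, K.~Balasubramanian, A.~Podkopaev, and S.~P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

\bibitem[Noarov(2026)]{noarov2026cal}
G.~Noarov. Optimal sequential calibration. arXiv:2612.31356, 2026.

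\bibitem[Noarov et~al.(2025)]{noarov2025}
G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025.

\bibitem[Noarov and Roth(2026)]{noarovroth2026}
G.~Noarov and A.~Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

\bibitem[Qiao and Zhao(2025)]{qiao2025}
M.~Qiao and E.~Zhao. Truthfulness of decision-theoretic calibration measures. arXiv:2503.02384, 2025.

\bibitem[Schapire et~al.(1998)]{schapire1998}
R.~E. Schapire, Y.~Freund, P.~Bartlett, and W.~S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. \emph{Annals of Statistics}, 26, 1998.

\bibitem[Vovk et~al.(2005)]{vovk2005}
V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.

\end{thebibliography}

\appendix

\section{Properties of the Algorithm}

\subsection{Feasibility (Lemma~\ref{lem:feas}) and Running Time}\label{app:alg}

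\begin{proof}[Proof of Lemma~\ref{lem:feas}]
If $a(0)\le0$, use the point mass at $0$. If $a(1)\ge0$, use the point mass at $1$. Otherwise there are adjacent grid points $z_-$ and $z_+=z_-+1/T$ with $a(z_-)>0\ge a(z_+)$. Mix them so that $\E a(z)=0$. Then, for every $y$,
\[
\E[a(z)(y-z)]=\E[a(z)(z_--z)]=\zeta(z_+)|a(z_+)|/T\le1/T.\qedhere
\]
\end{proof}

There are $(2|\bar\cG|)^k\operatorname{poly}(T)$ range tests, and we maintain them explicitly. For the sign tests with given $(d,g)$, it suffices to store two numbers for each $I\in\cD_d$:
\[
V_I^\pm=\prod_{s<t:\,I_s=I}\Bigl(1\pm\frac{w_d}2g(x_s)(y_s-z_s)\Bigr).
\]
The wealth of pattern $\sigma$ is $\prod_IV_I^{\sigma(I)}$, whose average over $\sigma$ is $\prod_I\frac12(V_I^++V_I^-)$. The average of $\sigma(I_0)$ times the wealth is the same product with the factor for $I_0$ replaced by $\frac12(V_{I_0}^+-V_{I_0}^-)$. These formulas give the contribution of all sign tests to $W_{t-1}$ and $a_t$ in $|\bar\cG|\operatorname{poly}(T)$ operations.

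\subsection{Bias on a Range (Lemma~\ref{lem:range})}\label{app:range}

For a test $e$, let $N_e$ count the rounds with $\phi_{e,t}(z_t)\ne0$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\begin{equation}\label{eq:prod}
\sum_t\phi_{e,t}(z_t)(y_t-z_t)\le\eta_eN_e+\frac{\log W_{T,e}}{\eta_e}.
\end{equation}
The same inequality holds with $y_t-\mu_t$ and $W'_{T,e}$.

\begin{proof}[Proof of Lemma~\ref{lem:range}]
There is a number $\Gamma$ with $1\le\Gamma\le CjL$ such that $\log(4T/q_e)\le\Gamma$ for all range tests with vote size $j$. On $\cE$, both $\log W_{T,e}$ and $\log W'_{T,e}$ are at most $\Gamma$ for these tests.

If $N\le4\Gamma$, the sum in the lemma is at most $N\le2\sqrt{N\Gamma}$. Otherwise $\sqrt{\Gamma/N}\in[T^{-1/2},1/2]$, so some available rate satisfies $\eta\le\sqrt{\Gamma/N}\le2\eta$. For this rate, $\eta N+\Gamma/\eta\le3\sqrt{N\Gamma}$. Apply \eqref{eq:prod} to the test $(j,u,S,U\cap Z,\eta)$, and apply its primed version to $(j,-u,S,U\cap Z,\eta)$. Since
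\[
u(x_t)(\mu_t-z_t)=u(x_t)(y_t-z_t)-u(x_t)(y_t-\mu_t),
\]
adding the two inequalities bounds the sum by $6\sqrt{N\Gamma}$.
\end{proof}

\subsection{Error From Split Counts (Lemma~\ref{lem:account})}\label{app:account}

\begin{proof}
Fix $g$ and $d\le d_*$. Suppose $m_d$ distinct depth-$d$ bins are played, on $T_d$ rounds in total. For each such bin, let $\sigma(I)\in\{\pm1\}$ be a sign of $\sum_{t:I_t=I}g(x_t)(y_t-z_t)$. The sign tests for $(d,g)$ that extend these signs all have the same final wealth. Their total prior weight is $2^{-m_d}/(2(d_*+1)|\bar\cG|)$. On $\cE$, the logarithm of their common wealth is therefore at most $m_d+CL$.

Apply \eqref{eq:prod} with rate $w_d/2$, and use $|z_t-p_t|\le w_d/2$ on these rounds. This gives
\[
\sum_{I\in\cD_d}\Bigl|\sum_{t:I_t=I}g(x_t)(y_t-r_I)\Bigr|\le T_dw_d+\frac{C(m_d+L)}{w_d}.
\]
For $d<d_*$, the split rule gives $T_dw_d\le m_d/w_d$. For $d=d_*$, we have $T_dw_d\le2\sqrt{TL}$. Also $\sum_{d\le d_*}L/w_d\le2L/w_{d_*}\le2\sqrt{TL}$. Finally, $m_0=1$ and $m_{d+1}\le2s_d$. Summing over $d$ and maximizing over $g$ proves the lemma.
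\end{proof}

\section{Bounding Splits From Pooled Structure}

\subsection{Witnesses From Votes (Lemma~\ref{lem:witness})}\label{app:witness}

\begin{proof}
The set $\conv(\cU_1)$ is symmetric and contains each $g=\frac12(2g-1)+\frac12\one$. Hence it contains $h_r/B$. If $\kappa=H$, take $j=1$, $\beta=4B/3$, and $\tilde h_r=4h_r/3$.

Otherwise $\kappa=\max\{1,B/\sqrt k\}<H\le B$, so $B>1$. Let $j$ be the largest odd integer that is at most $\min\{k,B^2\}$, and put $\beta=4B/\sqrt j$. Then $j\ge\frac13\min\{k,B^2\}$, so $\beta\le4\sqrt3\,\kappa\le7\kappa$.

Let $F(\gamma)$ be the expected majority of $j$ independent signs of mean $\gamma$. The function $F$ is odd and bounded by $1$ in absolute value. Its derivative is $j$ times the probability that $j-1$ such signs tie:
\[
F'(\gamma)=j\binom{j-1}{(j-1)/2}2^{-(j-1)}(1-\gamma^2)^{(j-1)/2}\ge0.
\]
We have $\binom{j-1}{(j-1)/2}2^{-(j-1)}\ge1/\sqrt{2j}$. For $|\gamma|\le1/\sqrt j$, Bernoulli's inequality shows that the last factor is at least $1/2$. Thus $F'\ge\sqrt j/3$ on this interval. Since $3/(4B)\le1/\sqrt j$, it follows that $F(3/(4B))\ge\sqrt j/(4B)=1/\beta$.

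Draw $j$ independent members of $\cU_1$ from a distribution with mean $h_r/B$. Their majority is a random member of $\cU_j$ whose mean is the function $F(h_r/B)$. So $\tilde h_r=\beta F(h_r/B)$ lies in $\beta\conv(\cU_j)$. On the contexts of $S$, it has the same sign as $h_r$ and magnitude in $[1,\beta]$.
\end{proof}

\subsection{Forecasts Far From the Score Values (Lemma~\ref{lem:far})}\label{app:far}

\begin{proof}
We omit the subscript $S$ and write $\varrho_t=(\kappa\varepsilon_t-\rho)_+$. Classify each point of $[0,1]\setminus\cC$ by its nearest element of $\cC$, breaking ties downward, and by the side of that element on which it lies. For $\delta=14\rho\,2^i$ with $i\ge0$, this partitions
\[
\{z\in[0,1]:\delta<\dist(z,\cC)\le2\delta\}
\]
into at most $2K$ intervals. None of them meets $\cC$.

Fix one such interval $U$ and a point $r\in U$. Let $S_U=\{t\in S:z_t\in U\}$ and $N=|S_U|$. For $t\in S_U$, the value $f(x_t)$ lies on the same side of $z_t$ as it does of $r$, and $|f(x_t)-z_t|>\delta$. The witness from Lemma~\ref{lem:witness} therefore satisfies
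\[
\tilde h_r(x_t)(\mu_t-z_t)\ge\delta-7\kappa\varepsilon_t\ge\delta-7\rho-7\varrho_t\ge\delta/2-7\varrho_t.
\]
On the other hand, $\tilde h_r\in\beta\conv(\cU_j)$ and $\beta\sqrt j\le4B$. By Lemma~\ref{lem:range}, the sum of the left side over $S_U$ is at most $CB\sqrt{NL}$. Hence
\[
\frac{\delta N}2\le CB\sqrt{NL}+7\sum_{t\in S_U}\varrho_t
\le\frac{\delta N}4+\frac{C^2B^2L}\delta+7\sum_{t\in S_U}\varrho_t.
\]
Since $\delta\ge14\rho$, this yields
\[
N\le\frac{4C^2B^2L}{\delta^2}+\frac2\rho\sum_{t\in S_U}\varrho_t.
\]
Sum over all intervals and all $i\ge0$. The first terms form a geometric series with total $O(KB^2L/\rho^2)$. The sets $S_U$ are disjoint, so the second terms total at most $(2/\rho)\sum_{t\in S}\varrho_t$.
\end{proof}

\subsection{Comparison With the Earlier Bounds (Proposition~\ref{prop:dom})}\label{app:dom}

\begin{proof}
Both of our bounds are $O(\sqrt{TL}+T^{2/3})$, which is $O(T^{2/3}L^{1/3})$ because $L\le T$. It remains to compare them with \eqref{eq:old}. Let each block form its own pool. Since $B_S\ge3/4$ and $\kappa_S\le B_S$, we have $\mathsf M^\circ\le\sum_SK_SB_S^{2/3}\le2\mathsf M$ and $\mathsf A^\circ\le\mathsf A$. As $\mathsf M\ge1$, this proves the claim about \eqref{eq:pooled}.

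For the claim about \eqref{eq:depth}, choose $\lambda=2B_SL^{1/3}+\sqrt{B_SR_{S,d}w_d/K_S}$ for the pool $\{S\}$. Then $\lambda\ge\max\{1,B_S\}$, so $(\kappa_S\varepsilon_t-\lambda w_d)_+\le B_S(\varepsilon_t-w_d)_+$. The bracket in Definition~\ref{def:phi} is at most
\[
3L^{1/3}B_SK_S+2\sqrt{B_SK_SR_{S,d}w_d},
\]
and consequently $\Phi_d\le3L\Psi_d$.

For $d\ge1$, the inequality $\Theta_d\le Tw_d^2/L$ shows that the $d$th summand in \eqref{eq:old} equals
\[
\tau_d=L\Theta_d/w_d=\min\{L/w_d^2,\ Tw_d,\ L\Psi_{d-1}/w_d\}.
\]
The summand of \eqref{eq:depth} at depth $d-1$ is thus at most $2\tau_d$. The term $\sqrt{TL}$ is also dominated. If $d_*\ge1$, then $\Psi_{d_*-1}\ge3/4$ gives $\tau_{d_*}\ge\frac38\sqrt{TL}$. If $d_*=0$, then $L>T/4$, and the depth-zero summand in \eqref{eq:old} is at least $\frac12\sqrt{TL}$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We repeatedly use the following consequence of H\"older's inequality:
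\begin{equation}\label{eq:holder}
\E|X|\ge\frac{(\E X^2)^{3/2}}{(\E X^4)^{1/2}}.
\end{equation}
If $X$ is a linear combination of four-wise independent uniform signs, then $\E X^4\le3(\E X^2)^2$, and so $\E|X|\ge\sqrt{\E X^2/3}$.

\subsection{Proof of Lemma~\ref{lem:simple}}

\begin{proof}
We first show that every sign matrix $E\in\{\pm1\}^{b\times\ell'}$ lies in $\sqrt{3b}$ times the convex hull of the matrices $\psi\sigma^\top$, where $\psi\in\mathcal W$ and $\sigma\in\{\pm1\}^{\ell'}$. For any real $b\times\ell'$ matrix $Y$ with columns $Y_{i'}$,
\[
\max_{\psi,\sigma}\langle Y,\psi\sigma^\top\rangle
\ge\E_\psi\sum_{i'}|\langle Y_{i'},\psi\rangle|
\ge\sum_{i'}\frac{\|Y_{i'}\|_2}{\sqrt3}
\ge\sum_{i'}\frac{\|Y_{i'}\|_1}{\sqrt{3b}}
\ge\frac{\langle Y,E\rangle}{\sqrt{3b}}.
\]
The claim follows from the separating hyperplane theorem. Each function $\one[a=a_0]\psi(i)\sigma(i')$ is a difference of two groups. Hence $\one[a=a_0]E_{i,i'}$ is a combination of groups of cost at most $2\sqrt{3b}$.

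The cells with first coordinate $j$ occupy one block. On this block, use the exact score
\[
f_j(a,i,i',u)=v_a+\Delta\theta_{(j,a,i,i')}.
\]
These scores use at most $2K'$ values overall. If $r\in(v_{a_0},v_{a_0}+\Delta]$ for some $a_0$, take
\[
h_r=\one[a>a_0]-\one[a<a_0]+\one[a=a_0]\bigl(2\theta_{(j,a_0,i,i')}-1\bigr),
\]
which has cost at most $2+2\sqrt{3b}$. For any other $r$, the condition $f_j\ge r$ is equivalent to $a>a_0$ for some $a_0\in\{0,\dots,K'\}$. We then take $h_r=2\cdot\one[a>a_0]-\one$, which has cost at most $3$. All of these functions are $\pm1$-valued with the required signs. This proves the first membership.

For the second, use one block and the score $f(a,i,i',u)=v_a$. Its thresholds all have the second form above, and its residual is at most $T\Delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}

\begin{proof}
Let $\mathcal K_t$ be generated by $\omega$, the learner's entire random seed, and $y_1,\dots,y_t$. Then $x_t$, $p_t$, and $\nu_t$ are $\mathcal K_{t-1}$-measurable. Given $\mathcal K_{t-1}$, the outcome $y_t$ has law $\operatorname{Ber}(\nu_t)$. Put
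\[
M=\E\,\MCerr_\cG(T),\qquad A=\E\sum_t|p_t-\nu_t|,\qquad w=(K'\Delta/T)^{1/3}.
\]
By \eqref{eq:gap} and $K'n\le2T$, we have $w^3\le n^{-3/2}$, that is, $n\le1/w^2$. We will prove
\begin{equation}\label{eq:two}
A\le2(m+1)M+2\qquad\text{and}\qquad M+A\ge cTw.
\end{equation}
Since $Tw=T^{2/3}(K'\Delta)^{1/3}$, these two inequalities imply the lemma.

\textbf{Step 1: Predictions must track the posterior mean.}
This step is the Walsh argument of \citet{collina2026}. For $v\in[0,1]$, let $\tau_v(u)=1$ if $u2^{-m}\ge v$, and let $\tau_v(u)=-1$ otherwise. Since $0\le\nu_t-u_t2^{-m}<1/T$, we have $\tau_{p_t}(u_t)(\nu_t-p_t)\ge|\nu_t-p_t|-2/T$. Hence
\[
A-2\le\E\sum_t\tau_{p_t}(u_t)(y_t-p_t).
\]
Expand $\tau_v=\sum_P\hat\tau_v(P)\chi_P$, and suppose $\max P=l$. Fixing the first $l-1$ bits divides the domain into $2^{l-1}$ equal intervals. The character $\chi_P$ sums to zero on each of them, and $\tau_v$ is constant on all but at most one. Therefore $|\hat\tau_v(P)|\le2^{1-l}$. There are $2^{l-1}$ such sets $P$, so, including the empty set, $\sum_P\sup_v|\hat\tau_v(P)|\le m+1$. Each $\chi_P$ is a difference of two groups, and thus
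\[
\sum_t\tau_{p_t}(u_t)(y_t-p_t)
\le\sum_P\Bigl(\sup_v|\hat\tau_v(P)|\Bigr)\sum_v\Bigl|\sum_{t:p_t=v}\chi_P(u_t)(y_t-v)\Bigr|
\le2(m+1)\MCerr_\cG(T).
\]
This proves the first inequality in \eqref{eq:two}. For the second, we may assume $A\le Tw/8$.

\textbf{Step 2: The posterior means are spread out.}
Call round $t$ \emph{uncertain} if $\Lambda_t\in[1/2,2]$. Let $P_0$ and $P_1$ be the laws of the earlier outcomes in its cell under $\theta_\xi=0$ and $\theta_\xi=1$. Each outcome contributes at most $\Delta^2/(v_a(1-v_a))\le16\Delta^2/3$ to $\operatorname{KL}(P_1\|P_0)$. By Pinsker's inequality and \eqref{eq:gap},
\[
\operatorname{TV}(P_0,P_1)\le\sqrt{8n\Delta^2/3}\le1/6.
\]
On $\{\Lambda_t>2\}$ we have $P_0+P_1\le3(P_1-P_0)$, and the symmetric inequality holds on $\{\Lambda_t<1/2\}$. The bit $\theta_\xi$ is marginally uniform, so each of these events has probability at most $\frac32\operatorname{TV}(P_0,P_1)\le1/4$. Every round is therefore uncertain with probability at least $1/2$.

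Now take a round $s$ in a cell $\xi$ of band $a$, and condition on $\theta_\xi$ and the outcomes of this cell. Then $\Lambda_s$ is fixed. The outcomes are independent of $\omega_\xi$ given $\theta_\xi$, so $\omega_\xi$ has conditional density $2x$ or $2(1-x)$ on $[0,1]$. If $s$ is uncertain, the map $x\mapsto x\Lambda_s/(x\Lambda_s+1-x)$ has derivative at least $\min\{\Lambda_s,1/\Lambda_s\}\ge1/2$. For every fixed interval $V$, it follows that
\begin{equation}\label{eq:density}
\Pr(s\text{ is uncertain and }\nu_s\in V)\le\frac4\Delta\operatorname{length}\bigl(V\cap[v_a,v_a+\Delta]\bigr).
\end{equation}

Let $Y_t$ count the uncertain rounds $s\in[T]$ with $|\nu_s-\nu_t|\le3w$. At most $n$ rounds lie in the cell of $t$. For $s$ in any other cell, $(\nu_s,\Lambda_s)$ is independent of $\nu_t$, so \eqref{eq:density} applies with $V=[\nu_t-3w,\nu_t+3w]$. The bands are disjoint, and each has at most $2T/K'$ rounds. Therefore
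\[
\E Y_t\le n+\frac{2T}{K'}\cdot\frac4\Delta\cdot6w\le\frac{49}{w^2}.
\]

\textbf{Step 3: The predictions are spread out.}
Let $n_*=\lceil400/w^2\rceil$. Call round $t$ \emph{useful} if it is uncertain, $Y_t\le n_*$, and $|p_t-\nu_t|\le w$. By Markov's inequality, each of the last two conditions fails on at most $T/8$ rounds in expectation. The expected number of useful rounds is thus at least $T/4$.

Fix a finite partition of $[0,1]$ into intervals $V$ of length at most $w$, and let $N_V=|\{t:p_t\in V\}|$. If $s$ and $t$ are useful and $p_s,p_t\in V$, then $|\nu_s-\nu_t|\le3w$, so $s$ is counted by $Y_t$. Each $V$ therefore receives at most $n_*$ useful rounds. Writing $\bar n_V=\E\min\{N_V,n_*\}$, we obtain
\[
\sum_V\bar n_V\ge T/4.
\]

\textbf{Step 4: Spread-out predictions accumulate noise.}
The sum $X_V=\sum_t\one[p_t\in V](y_t-\nu_t)$ is the final value of a $(\mathcal K_t)$-martingale. Let $X'_V$ be the value of this martingale at the $n_*$th round with $p_t\in V$, or at time $T$ if there is no such round. Optional stopping and Jensen's inequality give $\E|X_V|\ge\E|X'_V|$.

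Since $\nu_t\in[1/4,3/4]$, we have $\E(X'_V)^2\ge\frac3{16}\bar n_V$. Burkholder's inequality states that $\E(\sum_td_t)^4\le C\,\E(\sum_td_t^2)^2$ for martingale differences $d_t$ \citep{burkholder1973}. Here it gives
\[
\E(X'_V)^4\le C\,\E\bigl[\min\{N_V,n_*\}^2\bigr]\le Cn_*\bar n_V.
\]
By \eqref{eq:holder}, $\E|X'_V|\ge c\bar n_V/\sqrt{n_*}$, which is trivially true also when $\bar n_V=0$. Step 3 now yields $\sum_V\E|X_V|\ge cTw$. Finally, $\one\in\cG$, so the triangle inequality gives
\[
\sum_V|X_V|\le\MCerr_\cG(T)+\sum_t|p_t-\nu_t|.
\]
Taking expectations proves the second inequality in \eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We may assume $K\le T$, since at $K=T$ both minima already equal $T^{2/3}$ and the classes grow with $K$. Set $K'=\lfloor K/2\rfloor\ge K/3$.

For part (i), it suffices to prove a lower bound of $c/\log T$ times the largest of
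\[
\sqrt{T\ell},\qquad
\min\{T^{2/3},(JB^2\ell)^{1/6}\sqrt{KT}\},\qquad
\min\{T^{2/3},(TKR)^{1/3}\}.
\]
We choose the group family according to which quantity is largest. That quantity is at least $\sqrt T$, so the additive constant in Lemma~\ref{lem:hard} is negligible for large $T$. Moreover, a lower bound on the average over $(\omega,\theta)$ holds for some fixed $(\omega,\theta)$.

\textbf{The first quantity.}
Let the contexts cycle through $[\ell]$, let the groups be all subsets of $[\ell]$, and let the outcomes be independent fair bits. The constant score $1/2$ is exact. Multiplying each residual $y_t-p_t$ by the sign of $1/2-p_t$ shows that $\E\sum_t|p_t-1/2|\le\E\,\MCerr_\cG(T)$. Separating the contexts by the sign of their total residual shows that
\[
\sum_{i\in[\ell]}\Bigl|\sum_{t:x_t=i}(y_t-p_t)\Bigr|\le2\MCerr_\cG(T).
\]
Each context occurs at least $T/(2\ell)$ times. By the triangle inequality and \eqref{eq:holder},
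\[
3\,\E\,\MCerr_\cG(T)\ge\sum_{i\in[\ell]}\E\Bigl|\sum_{t:x_t=i}\bigl(y_t-\tfrac12\bigr)\Bigr|\ge\sqrt{T\ell/24}.
\]

\textbf{The second quantity.}
Let $b_0=\lfloor(B-2)^2/12\rfloor$. Since $B\ge6$, we have $b_0\ge\max\{1,B^2/54\}$. Choose $J'\le J$, $b\le b_0$, and $\ell'\le\ell$ to maximize $N=K'J'b\ell'$ subject to $N\le T$. Increasing one parameter by $1$ at most doubles $N$, so $N\ge\min\{T/2,K'Jb_0\ell\}$. Take $\Delta$ as large as \eqref{eq:gap} allows. Then
\begin{equation}\label{eq:width}
K'\Delta\ge c\min\{1,K\sqrt{N/T}\},
\end{equation}
and hence $K'\Delta\ge c\min\{1,\sqrt{K^3JB^2\ell/T}\}$. Because $2+2\sqrt{3b}\le B$, Lemma~\ref{lem:simple} places the instance in $\cI(K,B,J,0)$ with height $1$. Lemma~\ref{lem:hard} gives the required bound.

\textbf{The third quantity.}
In this case $R>0$. Take $b=\ell'=1$ and $J'=\lfloor T/K'\rfloor$, so that $n\le2$. The gap $\Delta=\min\{R/T,1/(20K')\}$ satisfies \eqref{eq:gap}. By the second membership in Lemma~\ref{lem:simple}, the instance lies in $\cI(K,3,1,R)$ with height $1$. Since $K'\Delta\ge c\min\{1,KR/T\}$, Lemma~\ref{lem:hard} again gives the required bound.

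\textbf{Part (ii).}
Take $b=\ell'=1$ and $J'=\lfloor\min\{J,T\}/K'\rfloor$, so that $\frac12\min\{J,T\}\le N\le\min\{J,T\}$. The mean is constant on each of the $N$ cells and takes at most $2K'\le K$ values. With the largest admissible $\Delta$, inequality \eqref{eq:width} gives $K'\Delta\ge c\min\{1,K\sqrt{J/T}\}$. Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\end{document}
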